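\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}\numberwithin{rem}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EL}{\mathcal{E}_L}

\title{The minimax rate for testing instantaneous causality in conditionally
Gaussian VAR models with arbitrary volatility dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} Instantaneous causality is studied in a VAR model of
fixed dimension and known order, whose coefficients are unknown and may have any
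roots. The errors are conditionally Gaussian with an arbitrary predictable,
possibly latent, covariance process. We build a sign test whose level is at most
$\alpha$ for every sample size $T>1/\alpha$. Suppose that the regressors are
bounded by $e^L$, that the covariance eigenvalues lie in $[e^{-2L},e^{2L}]$, with
$\log T\le L\le T$, and that the cross correlations stay away from $\pm1$. We prove
that the minimax separation rate, measured by normalized cumulative sums of
arcsine correlations, is
$$\max\{T^{-1/2},(L/T)^{3/4}\}.$$
The test attains this rate without knowing $L$. With known coefficients the rate
$T^{-1/2}$ is attainable for all $L$. The unknown coefficients have no first order
effect on the test when $L=o(T^{1/3})$, and they slow down every test, in the
minimax sense, when $L/T^{1/3}\to\infty$.

\vspace*{.2cm}\noindent{\em Keywords:} VAR model; Conditional heteroscedasticity;
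Instantaneous causality; Sign test; Minimax separation rate.

\section{Introduction}

Two groups of variables are instantaneously causal, in the sense of Granger
(1969), when the present of one group helps to predict the present of the other,
given the past of both. In a vector autoregressive (VAR) model this is a statement
on the off-diagonal block of the error covariance matrix (L\"utkepohl (2005)).
Inference on this block is therefore exposed to any error in the specification of
the volatility.

Giai Gianetto and Ra\"{\i}ssi (2015) considered a stable VAR model whose error
covariance is a deterministic, piecewise Lipschitz function of rescaled time. They
showed that Wald tests can have the wrong level or no power, and gave a consistent
bootstrap test based on cumulative sums of residual products. Wu, Wu and Xiao
(2025) proposed a U-statistic for time-varying variances, with power against local
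alternatives that shrink more slowly than $T^{-1/2}$. Ra\"{\i}ssi (2011) corrected
the Wald test for errors that are dependent but uncorrelated. All these results
are asymptotic. The first paper ends by asking what happens when conditional
heteroscedasticity is added to a non constant variance.

Behind this question is a more basic one: how much must be known about the
volatility for instantaneous causality to be testable? For conditionally Gaussian
errors that are observed, nothing is needed, because the signs of their products
are fair coin tosses under the null hypothesis. The whole difficulty lies in
replacing errors by residuals. Giai Gianetto and Ra\"{\i}ssi show in a few lines
that this step is harmless in their setting. One may expect it to be harmless in
general, since only finitely many coefficients are estimated.

We show that this expectation is false and find the exact order of the loss. The
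errors are conditionally Gaussian, and neither the volatility dynamics nor the
autoregressive roots are restricted. Let $L\in[\log T,T]$ bound the logarithmic
range of the regressors and of the volatility. Three results are obtained, the
last two for cross correlations bounded away from $\pm1$.
\begin{itemize}
\item A test based on residual signs controls the level in finite samples,
whatever the range (Theorem \ref{level}).
\item Its statistic is within $O_p(T^{1/4}L^{3/4})$ of the statistic computed from
the true errors (Theorem \ref{oracle}). The difference is negligible when
$L=o(T^{1/3})$. This covers unit roots, cointegration and infinite variance errors
under a logarithmic moment condition on the volatility.
\item No test avoids this loss. For cumulative sums of arcsine correlations, the
minimax separation rate is $\max\{T^{-1/2},(L/T)^{3/4}\}$, with no logarithmic gap
(Theorem \ref{main}). With three or more variables the same rate holds among
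stable models.
\end{itemize}

Several ingredients come from earlier work. Sign methods and projection over a
confidence set are classical routes to finite sample validity (Dufour (1990),
Campbell and Dufour (1997), Coudin and Dufour (2009)). The closest technical work
concerns the estimation of a common mean from $n$ independent Gaussian variables
with unknown variances, where $n^{1/4}$ precise observations can hide among
imprecise ones (Liang and Yuan (2020), Compton and Valiant (2024); see Compton and
Schramm (2026) for regression). We adapt from this literature the hiding of
precise observations, and from Compton and Valiant the idea of checking symmetry
at two scales. That predictable regressors cost the logarithm of their range is
known for least squares since Lai and Wei (1982). The main new ingredient is the
lower bound. It uses volatility feedback to turn one unknown coefficient into
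about $L$ unknown digits, while the predictive law of the informative observations
remains exactly a null law. The repeated recentering in this construction is
borrowed from feedback coding (Schalkwijk and Kailath (1966)).

Section \ref{S2} describes the model. Section \ref{S3} presents the test and the
minimax rate. Examples are worked out in Section \ref{S4}, and Section \ref{S5}
concludes. The proofs are in the Appendix.

\section{Vector autoregressive model with arbitrary volatility}\label{S2}

We observe $X_{-p+1},\dots,X_T\in\mathbb{R}^d$, where
\begin{equation}\label{VAR}
X_t=AZ_t+u_t,\qquad Z_t=(1,X_{t-1}',\dots,X_{t-p}')'\in\mathbb{R}^k,\qquad k=dp+1.
\end{equation}
The order $p\ge1$ is known. The matrix $A$, with rows $a_1',\dots,a_d'$, is non
random and otherwise arbitrary. We write $X_{it}$ and $u_{it}$ for scalar
coordinates, and $\|\cdot\|$ for the Euclidean and operator norms.

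\medskip\noindent\textbf{Assumption A1:} There is a filtration $(\F_t)_{t\ge0}$
such that $Z_1$ is $\F_0$-measurable and $X_t$ is $\F_t$-measurable. Given
$\F_{t-1}$, the error $u_t$ has law $\N(0,\Sigma_t)$, where $\Sigma_t$ is positive
definite and $\F_{t-1}$-measurable.

\medskip
A \emph{model} is a specification of $A$, of the filtration and of the process
satisfying (\ref{VAR}) and {\bf A1}. The filtration may contain unobserved
variables. Thus {\bf A1} allows deterministic breaks, GARCH effects, stochastic
volatility that reacts to past shocks, and any combination of them. Student errors
and other Gaussian scale mixtures are included by placing the mixing variable in
$\F_{t-1}$.

Split the variables into the first $d_1$ and the last $d_2=d-d_1$, and let
$\Sigma_t^{12}$ be the corresponding off-diagonal block. The hypothesis of no
instantaneous causality is
$$H_0:\ \Sigma_t^{12}=0\ \text{ a.s. for }t=1,\dots,T.$$
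In what follows $(i,j)$ ranges over the pairs with $i\le d_1<j$. Let $\rho_t^{ij}$
be the correlation coefficients of $\Sigma_t$. By Sheppard's formula,
$$\kappa_t^{ij}:=\tfrac2\pi\arcsin\rho_t^{ij}=E\{\sgn(u_{it}u_{jt})\mid\F_{t-1}\}.$$
The distance from $H_0$ and the logarithmic range are defined by
$$\Delta=\max_{(i,j)}\max_{s\le T}\Big|\frac1T\sum_{t\le s}\kappa_t^{ij}\Big|,
\qquad
\Lambda=\max_{t\le T}\log\max\{\|Z_t\|,\|\Sigma_t\|^{1/2},\|\Sigma_t^{-1}\|^{1/2}\}.$$
Both are random. We fix $\bar\rho\in[1/2,1)$ and put
$$\EL=\{\Lambda\le L\}\cap\{|\rho_t^{ij}|\le\bar\rho\text{ for all }(i,j)
\text{ and }t\le T\}.$$

\begin{rem}
The distance $\Delta$ is a scale free version of the cumulated covariance used by
Giai Gianetto and Ra\"{\i}ssi (2015). Suppose that $\Sigma_t=\Sigma(t/T)$ with
$\Sigma(\cdot)$ piecewise Lipschitz and uniformly positive definite. Then $\Delta$
has a positive limit unless $\Sigma^{12}(\cdot)=0$ almost everywhere. In
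particular it separates from $H_0$ the alternatives with
$\int_0^1\Sigma^{12}(r)dr=0$.
\end{rem}

\section{Testing for instantaneous causality}\label{S3}

\subsection{A sign test valid in finite samples}

We first retain the coefficients whose residuals look symmetric. Let
$$\psi_1(w,z)=\sgn(wz),\qquad\psi_2(w,z)=\frac{2wz}{w^2+z^2},$$
with $\sgn0=0$ and $0/0=0$. Both functions are odd in $w$ and bounded by one. The
first compares the two halves of the residual distribution. The second looks at
residuals whose size is comparable to $|z|$. For $m=1,\dots,T$ put
$$\B_m=\{b\in2^{-m}\mathbb{Z}^k:\|b\|_\infty\le2^m\},\qquad x_m=\log(2dT^3|\B_m|).$$
Let $\C_i$ be the set of $a\in\mathbb{R}^k$ such that
\begin{equation}\label{conf}
\sum_{t=1}^T\Big\{\lambda\psi_\nu(X_{it}-a'Z_t,b'Z_t)
-\frac{\lambda^2}2\psi_\nu^2(X_{it}-a'Z_t,b'Z_t)\Big\}\le x_m
\end{equation}
for all $\nu\in\{1,2\}$, $m\le T$, $b\in\B_m$ and $\lambda\in\{1/T,2/T,\dots,1\}$.
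Define
$$S_s^{ij}(a,\tilde a)=\sum_{t\le s}\sgn\{(X_{it}-a'Z_t)(X_{jt}-\tilde a'Z_t)\}.$$
The test statistic and its infeasible counterpart are
$$S=\max_{(i,j)}\ \inf_{a\in\C_i,\,\tilde a\in\C_j}\ \max_{s\le T}|S_s^{ij}(a,\tilde a)|,
\qquad S^o=\max_{(i,j)}\max_{s\le T}|S_s^{ij}(a_i,a_j)|,$$
where $\inf\emptyset=\infty$. Let $q_T$ be the smallest integer that the maximum
modulus of a simple random walk of length $T$ exceeds with probability at most
$(\alpha-1/T)/(d_1d_2)$. The test $W_{sg}$ rejects $H_0$ when $S>q_T$. It involves
neither $L$ nor $\bar\rho$.

\begin{thm}\label{level}
Under {\bf A1} and $H_0$, we have $P(S>q_T)\le\alpha$ for every $T>1/\alpha$. The
conclusion also holds for non Gaussian errors if, given $\F_{t-1}$, the
coordinates of $u_t$ have no atom at zero and the law of $u_t$ is unchanged when
either block is multiplied by $-1$.
\end{thm}

Projection tests can be very conservative. The next result bounds the effect of
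the projection.

\begin{thm}\label{oracle}
There is $C=C(d,p,\bar\rho)$ with the following property. Under {\bf A1}, for all
$T\ge2$ and $L\ge\log T$, on $\EL$ and outside an event of probability at most
$C/T$, we have $a_i\in\C_i$ for all $i\le d$ and
$$\max_{(i,j)}\ \sup_{a\in\C_i,\,\tilde a\in\C_j}\ \max_{s\le T}
|S_s^{ij}(a,\tilde a)-S_s^{ij}(a_i,a_j)|\le CT^{1/4}L^{3/4}.$$
In particular $|S-S^o|\le CT^{1/4}L^{3/4}$ there.
\end{thm}

Hence $S-S^o=o_p(\sqrt T)$ if $P(\EL)\to1$ for some $L=o(T^{1/3})$.

\subsection{The minimax rate}

For $\varepsilon>0$ define the minimax risk
$$\mathcal{R}_T(L,\varepsilon)=\inf_W\Big[\sup_{H_0}E\{W1_{\EL}\}
+\sup E\{(1-W)1_{\EL\cap\{\Delta\ge\varepsilon\}}\}\Big].$$
Here $W$ is any function of the observations with values in $[0,1]$, and it may
depend on $L$ and $\varepsilon$. The first supremum is over the models satisfying
$H_0$, and the second is over all models. Put
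$$\varepsilon_T(L)=\max\{T^{-1/2},(L/T)^{3/4}\}.$$

\begin{thm}\label{main}
Fix $d_1,d_2,p\ge1$, $\bar\rho\in[1/2,1)$ and $\alpha,\beta\in(0,1)$. There are
positive constants $c,C,T_0$ such that the following holds for $T\ge T_0$ and
$\log T\le L\le T$.
\begin{itemize}
\item[(a)] In every model satisfying {\bf A1},
$P\big(\{S\le q_T\}\cap\EL\cap\{\Delta\ge C\varepsilon_T(L)\}\big)\le\beta$.
Consequently $\mathcal{R}_T(L,C\varepsilon_T(L))\le\alpha+\beta$.
\item[(b)] $\mathcal{R}_T(L,c\,\varepsilon_T(L))\ge1-\beta$.
\item[(c)] If $d\ge3$, then (b) remains true when both suprema are restricted to
VAR(1) models with no intercept and a nilpotent, hence stable, coefficient matrix.
\end{itemize}
\end{thm}

So the parametric rate is attainable if and only if $L=O(T^{1/3})$. The risk tends
to zero for every fixed $\varepsilon>0$ if and only if $L=o(T)$. The proof of (a)
also shows that the test based on $S^o$ detects $\Delta\ge CT^{-1/2}$ for any
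range. The term $(L/T)^{3/4}$ is therefore due entirely to the unknown matrix $A$.

The exponent has a simple explanation. Let $\eta=L/T$. Within the range $e^{\pm L}$
a coefficient has about $L$ relevant digits, so the data may release information
$\eta$ per date without ever exhausting them. Take as unit the current uncertainty
on the conditional mean. Errors of standard deviation $\eta^{-1/2}$ release
information $\eta$, and their density near zero is of order $\eta^{1/2}$. Now give
standard deviation one to a fraction $\omega$ of the errors. This adds information
$\omega^2/\eta^{1/2}$, which is affordable up to $\omega=\eta^{3/4}$. The signs of
these precise errors are uncertain, and correlation can be hidden in them. The
proof makes this exact.

Signs discard the magnitudes of the residuals. In the parametric regime and for
constant correlation, this costs nothing in the worst case, even in the constant.
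Let $d_1=d_2=1$, and let $W_+$ reject when $\inf_{\C_1\times\C_2}S_T^{12}$ exceeds
the upper $(\alpha-1/T)$ quantile of a simple random walk at time $T$. Write $\Phi$
for the standard Gaussian distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{prop}\label{eff}
Let $d_1=d_2=1$, $\rho_0>0$ and $\log T\le L_T=o(T^{1/3})$. The test $W_+$ has
level at most $\alpha$. Along any sequence of models with
$\rho_t^{12}\equiv\rho_0/\sqrt T$ and $P(\Lambda\le L_T)\to1$, its power tends to
$\Phi(2\rho_0/\pi-z_\alpha)$. No sequence of level $\alpha$ tests guarantees a
larger limiting power over all such sequences, even if $A=0$ is known.
\end{prop}

\section{Illustrations}\label{S4}

\subsection{The range in usual models}

Suppose that $A$ is fixed, that its companion matrix has spectral radius at most
one, and that $Z_1=O_p(1)$. Unit roots and cointegration are allowed. The powers
of the companion matrix grow at most polynomially, and the vectors
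$\Sigma_t^{-1/2}u_t$ are standard Gaussian. Therefore
$$\Lambda\le\max_{t\le T}v_t+O_p(\log T),\qquad
v_t=\tfrac12\log\max\{\|\Sigma_t\|,\|\Sigma_t^{-1}\|\}.$$
Assume also that $|\rho_t^{ij}|\le\bar\rho$. If $Ev_t^q$ is bounded uniformly in
$t$ and $T$, then $\Lambda=O_p(T^{1/q})$. For $q>3$ we obtain
$S-S^o=o_p(\sqrt T)$. For $q>1$ the test is consistent against alternatives with
$\Delta$ bounded away from zero. No moment of the errors, mixing condition or
smoothness is needed. If the log-eigenvalues of $\Sigma_t$ are Gaussian random
walks, in the spirit of Primiceri (2005), then $\Lambda=O_p(\sqrt T)$ and the test
detects separations of larger order than $T^{-3/8}$. This last rate is a
guarantee, and we do not claim that it is optimal for that particular model.

\subsection{A declining variance}

The elementary Gaussian bridge formula shows that the range matters even for
deterministic variances. The example is close to the inconsistency of least
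squares under common explosive roots (Phillips and Magdalinos (2013)). For
$\rho\in(0,1)$ let
$$X_t=X_{t-1}+u_t,\qquad
\Sigma_t=\lambda^{2t}\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad
\lambda^2=\frac{1-\rho}{1+\rho}.$$
The processes $Y_t=X_{1t}+X_{2t}$ and $X_{1t}-X_{2t}$ are independent random walks
with increment variances $2(1\pm\rho)\lambda^{2t}$. Given $\theta=\lim Y_t$ and the
past, the increment of $Y_t$ is Gaussian with mean $(1-\lambda^2)(\theta-Y_{t-1})$
and variance $2(1+\rho)\lambda^{2t+2}=2(1-\rho)\lambda^{2t}$. Given $\theta$, the
process $X_t$ is thus a VAR(1) whose error covariance is a multiple of the
identity. The alternative is a mixture of null models, so no level $\alpha$ test
has power above $\alpha$ against it. For small $\rho$ the logarithmic range of the
volatility is about $T\rho$. This argument only hides separations of order $L/T$,
which is smaller than the rate in Theorem \ref{main}.

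\section{Conclusion}\label{S5}

For conditionally Gaussian VAR models, instantaneous causality can be tested in
finite samples with no model for the volatility and no condition on the roots.
When the cross correlations stay away from $\pm1$, the best worst case rate is
determined by the logarithmic range, and it changes regime at $T^{1/3}$. Two
questions remain open. The lower bound uses latent volatility with feedback and
correlations of changing sign, so faster rates may be possible for deterministic
variances or constant correlations. Also, $S$ is defined by a finite but very large
family of constraints, and we do not provide an efficient algorithm for it.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

We write $E_{t-1}$ for expectation given $\F_{t-1}$, $N$ for a standard Gaussian
variable and $h_0$ for its density. The positive constants $c,C$ may change from
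line to line.

\medskip\noindent{\bf Proof of Theorem \ref{level}}\quad
The variable $\xi_t=\psi_\nu(u_{it},b'Z_t)$ is conditionally symmetric. As in
de la Pe\~na (1999),
$$E_{t-1}e^{\lambda\xi_t-\lambda^2\xi_t^2/2}
=E_{t-1}\{\cosh(\lambda\xi_t)e^{-\lambda^2\xi_t^2/2}\}\le1.$$
Each inequality (\ref{conf}) thus fails at $a=a_i$ with probability at most
$e^{-x_m}$. Summing over $i,\nu,m,b,\lambda$ gives
\begin{equation}\label{cover}
P(a_i\in\C_i\text{ for all }i\le d)\ge1-1/T.
\end{equation}
This holds under {\bf A1} whether or not $H_0$ is true. On this event $S\le S^o$.
Under the null, for each pair $(i,j)$ the variables $\sgn(u_{it}u_{jt})$ are
independent fair signs. Hence $P(S^o>q_T)\le\alpha-1/T$.\hfill$\square$

\begin{lem}\label{mart}
Let $(\xi_t)$ be adapted with $|\xi_t|\le2$, and let $0<\lambda\le1/2$, $x>0$. With
probability at least $1-2e^{-x}$,
$$\max_{s\le T}\Big|\sum_{t\le s}(\xi_t-E_{t-1}\xi_t)\Big|
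\le\lambda\sum_{t\le T}E_{t-1}\xi_t^2+x/\lambda.$$
\end{lem}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes
$\exp\sum_{t\le s}\{\pm\lambda(\xi_t-E_{t-1}\xi_t)-\lambda^2E_{t-1}\xi_t^2\}$ are
nonnegative supermartingales. Apply the maximal inequality.
\end{proof}

\begin{lem}\label{gauss}
For $r\ge0$ and $\bar r=\min(r,1)$,
$$E\psi_1(N+r,r)\ge c\bar r,\qquad E\psi_2(N+r,r)\ge c\bar r^2,\qquad
E\psi_2^2(N+r,r)\le C\bar r.$$
\end{lem}

\begin{proof}
The first expectation is $2\Phi(r)-1$. The second is
$\int_0^\infty\psi_2(w,r)h_0(w-r)(1-e^{-2wr})dw$, and the integrand is nonnegative.
Restrict the integral to $[1,2]$ if $r\le1$, and to $[r,r+1]$ if $r>1$. The third
expectation is at most $1$, and at most $h_0(0)\int\psi_2^2(w,r)dw=Cr$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{oracle}}\quad
The quantity to be bounded is at most $2T$. By (\ref{cover}) we may therefore
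assume $\log T\le L\le c_0T$ for a small constant $c_0$. Then $T$ and $e^L\ge T$
are as large as we wish.

Let $m$ be the smallest integer with $2^m\ge e^{(4p+10)L}$, so that $m\le T$. Put
$\B=\B_m$ and $x=\log(T|\B|^2)$. Then $x+x_m\le CL$. Every vector of norm at most
$2^m$ is within $e^{-(4p+9)L}$ of $\B$. Let $\lambda_1$ and $\lambda_2$ be
$(L/T)^{1/2}$ and $(L/T)^{1/4}$, rounded up to multiples of $1/T$. Both are at most
$1/2$.

We shall apply Lemma \ref{mart}, with this $x$ and with
$\lambda\in\{\lambda_1,\lambda_2,1/2\}$, to a bounded number of sequences for each
element of $\B^2$. All these inequalities hold simultaneously outside an event of
probability $C/T$. We work on $\EL$ and outside this event. By the Gaussian tail
bound we may also assume $\max_{i,t}|u_{it}|\le e^{2L}$. We use twice the following
consequence of Lemma \ref{mart} with $\lambda=1/2$: among adapted events whose
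conditional probabilities are at most $1/T$, at most $CL$ occur.

\emph{Step 1: the confidence sets are bounded.} Let $b\in\B$ with $\|b\|\ge1/2$.
Write $b'Z_t=\sum_{l=1}^pb_l'X_{t-l}+b_{p+1}$ and set $\gamma_l=e^{-4(p+2-l)L}$.
There is a first index $l\le p+1$ with $\|b_l\|\ge\gamma_l$. The terms of smaller
index contribute at most $p\gamma_le^{-3L}$ in modulus. Let $Y_t$ be the sum of the
other terms. If $l=p+1$, then $|Y_t|\ge\gamma_l$. If $l\le p$ and $t>p$, then $Y_t$
is $\F_{t-l}$-measurable. Given $\F_{t-l-1}$ it is Gaussian with standard deviation
at least $\gamma_le^{-L}$, so the event $|Y_t|\le\gamma_le^{-2L}$ has conditional
probability at most $1/T$. In both cases
$$|b'Z_t|\ge\gamma:=e^{-(4p+7)L}\quad\text{at all but }CL\text{ dates.}$$

Suppose that $\delta=a_i-a$ has norm above $4e^{2L}/\gamma$, and take $b\in\B$
nearest to $\delta/\|\delta\|$. At all but $CL$ dates, $\delta'Z_t$ has the sign of
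$b'Z_t$ and modulus at least $\|\delta\|\gamma/2>|u_{it}|$. Since
$X_{it}-a'Z_t=u_{it}+\delta'Z_t$, the left side of (\ref{conf}) with
$\nu=\lambda=1$ is at least $T/2-CL>x_m$. So $a\notin\C_i$. It follows that for
every $a\in\C_i$ there is $b\in\B$ with $\|a_i-a-b\|\le e^{-5L}$.

\emph{Step 2: reduction to the grid.} Take such $a$ and $b$, and let
$w_t=u_{it}+b'Z_t$. The residual $X_{it}-a'Z_t$ differs from $w_t$ by at most
$e^{-4L}$. For each grid point, the event $|w_t|\le e^{-2L}$ has conditional
probability at most $1/T$, so it occurs at no more than $CL$ dates. At the other
dates the residual has the sign of $w_t$. Since $|\partial_w\psi_2|\le1/|w|$, the
corresponding values of $\psi_2$ differ by at most $2e^{-2L}$. Replacing the
residuals by $w_t$ thus changes the left side of (\ref{conf}), and each
$S_s^{ij}$, by at most $CL$.

\emph{Step 3: two bounds on the standardized error.} Let $\sigma_{it}^2$ be the
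conditional variance of $u_{it}$. Put $r_t=|b'Z_t|/\sigma_{it}$ and
$\bar r_t=\min(r_t,1)$. Given $\F_{t-1}$, the variable $\xi_t=\psi_\nu(w_t,b'Z_t)$
has the law of $\psi_\nu(N+r_t,r_t)$. By (\ref{conf}) and Step 2,
$$\lambda_\nu\sum\xi_t-\tfrac12\lambda_\nu^2\sum\xi_t^2\le CL.$$
Apply Lemma \ref{mart} to $\xi_t$ with $\lambda_\nu$, and to $\xi_t^2$ with $1/2$.
This gives
$$\sum E_{t-1}\xi_t\le2\lambda_\nu\sum E_{t-1}\xi_t^2+CL/\lambda_\nu.$$
By Lemma \ref{gauss}, first with $\nu=1$ and then with $\nu=2$,
\begin{equation}\label{two}
\sum\bar r_t\le C\sqrt{TL},\qquad
\sum\bar r_t^2\le C\lambda_2\sqrt{TL}+CL/\lambda_2\le CT^{1/4}L^{3/4}.
\end{equation}

\emph{Step 4: the products of signs.} Take also $\tilde a\in\C_j$, with grid point
$\tilde b$, and put $\tilde r_t=\min(|\tilde b'Z_t|/\sigma_{jt},1)$. These numbers
satisfy (\ref{two}) too. Let
$$\xi_t=\sgn\{(u_{it}+b'Z_t)(u_{jt}+\tilde b'Z_t)\}-\sgn(u_{it}u_{jt}).$$
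This variable vanishes unless one of the two signs changes, so
$E_{t-1}\xi_t^2\le C(\bar r_t+\tilde r_t)$. For standard Gaussian variables
$N,\tilde N$ with correlation at most $\bar\rho$ in modulus, consider
$$(v,\tilde v)\mapsto E\sgn\{(N+v)(\tilde N+\tilde v)\}.$$
This function is even, so its gradient vanishes at the origin. It is the
convolution of a function bounded by one with a Gaussian density, so its second
derivatives are bounded in terms of $\bar\rho$. Hence
$|E_{t-1}\xi_t|\le C(\bar r_t^2+\tilde r_t^2)$. Lemma \ref{mart} with $\lambda_2$
and (\ref{two}) give $\max_s|\sum_{t\le s}\xi_t|\le CT^{1/4}L^{3/4}$. Step 2
completes the proof, as $L\le T^{1/4}L^{3/4}$.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{main}(a)}\quad
The martingales $\sum_{t\le s}\{\sgn(u_{it}u_{jt})-\kappa_t^{ij}\}$ have variance
at most $T$. By Kolmogorov's inequality, $S^o\ge T\Delta-(2d_1d_2T/\beta)^{1/2}$
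with probability at least $1-\beta/2$. The same inequality gives $q_T\le C\sqrt T$.
Now apply Theorem \ref{oracle}, and Theorem \ref{level} for the
risk.\hfill$\square$

\medskip
The lower bound is built in three stages: a single observation, a sequence of
rounds, and an embedding in a VAR model. In the first two stages all constants are
absolute.

\medskip\noindent{\bf A single observation}\quad
Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. Put
$R=\eta^{-1/2}$ and $\omega=\eta^{3/4}$. Let $\mathsf{E}$ be a standard exponential
variable independent of $N$, and let $h_r$ be the density of
$(1+r^2\mathsf{E})^{1/2}N$. Its Fourier transform is
$e^{-\zeta^2/2}/(1+r^2\zeta^2/2)$. For $r>0$ it is thus the convolution of $h_0$
with the Laplace density $(\sqrt2r)^{-1}e^{-\sqrt2|x|/r}$.

Let $f\ge0$ be carried by $[-1,1]$, with $\int f\le1$ and $\int vf(v)dv=0$. We use
the potential function familiar from Skorokhod embedding (Chacon and Walsh (1976)),
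$$G_f(y)=\int(|y-v|-|y|)f(v)dv.$$
It takes values in $[0,1]$, is $2$-Lipschitz, and vanishes outside the convex hull
of the support of $f$. Differentiating twice gives
$\hat G_f(\zeta)=2\{\hat f(0)-\hat f(\zeta)\}/\zeta^2$. Hence
$\int G_f=\int v^2f(v)dv$ and, by comparing Fourier transforms,
\begin{equation}\label{key}
(f-r^{-2}G_f)*h_r+(r^{-2}G_f)*h_0=\Big(\int f\Big)h_r,\qquad r>0.
\end{equation}
This identity says that a centered random shift is absorbed exactly when the
variance depends suitably on the shift.

Let $f_+$ and $f_-$ be the triangular densities $(b-|y|)_+/b^2$ with $b=1/4$ and
$b=1/8$. Their variances are $b^2/6$, and
$G_{f_\pm}=(b-|y|)_+^3/(3b^2)\le f_\pm$.

On an interval of length one, write $\|f\|_*=\|f\|_2+\|f'\|_2$. A probability
density $g$ on such an interval satisfies $|g-1|\le\|g'\|_2$. Let $\delta$ have
mean zero and density $g$ on an interval $J$ of length one, with
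$\|g'\|_2\le1/3$. Then $g\ge2/3$ on $J$ and $J\supset[-5/12,5/12]$. For $s=\pm$
put $g_s=g-\omega f_s$ and
$$w_R^s=g_s-\eta G_{g_s},\qquad w_1^s=\omega(f_s-G_{f_s}),\qquad
w_0^s=\eta G_{g_s}+\omega G_{f_s}.$$
These three functions are nonnegative and their sum is $g$. By (\ref{key}),
\begin{equation}\label{marg}
\sum_{r\in\{0,1,R\}}w_r^s*h_r=(1-\omega)h_R+\omega h_1=:h.
\end{equation}

An \emph{observation of $\delta$} is generated as follows. Draw $\varphi$ uniformly
on $(-\pi,\pi)$, independently of $\delta$, and let $s$ be its sign. Draw
$r\in\{0,1,R\}$ with probabilities $w_r^s(\delta)/g(\delta)$. With fresh
independent variables $\mathsf{E}$, $N$ and $\epsilon\sim\N(0,I_2)$, set
$$\tau=1+r^2\mathsf{E},\qquad x=\delta+\sqrt\tau N,\qquad
y=(x,0)'+\Gamma_\varphi^{1/2}\epsilon,$$
where
$$\Gamma_\varphi=\begin{pmatrix}2+\cos\varphi&\sin\varphi\\
\sin\varphi&2-\cos\varphi\end{pmatrix}$$
has eigenvalues $1$ and $3$. Given $(\delta,\varphi,\tau)$, the vector $y$ has law
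$\N((\delta,0)',V)$ with $V=\Gamma_\varphi+\diag(\tau,0)$. The squared correlation
of $V$ is at most $\sin^2\varphi/(4-\cos^2\varphi)\le1/4$. Let $\kappa(V)$ be
$2/\pi$ times the arcsine of this correlation.

\begin{lem}\label{one}
(i) The marginal law $Q$ of $y$ does not depend on $g$. It is a mixture of laws
$\N(0,M)$ with $M$ diagonal and $I_2\le M\le(4+R^2\mathsf{E}^*)I_2$, where
$\mathsf{E}^*$ is standard exponential.

(ii) The conditional density $\tilde g$ of $\delta$ given $(\varphi,x,y)$ depends
only on $(\varphi,x)$. It satisfies $\|\tilde g-g\|_*\le C\eta^{1/4}$ and
$E\|\tilde g-g\|_*^2\le C\eta$.

(iii) $E\{\kappa(V)\mid\delta\}=\omega F(\delta)/g(\delta)$, where $F$ does not
depend on $g$, is $C$-Lipschitz, vanishes outside $[-1/4,1/4]$, and satisfies
$\int F\ge c$.
\end{lem}

\begin{proof}
(i) By (\ref{marg}), $x$ has density $h$ and is independent of $\varphi$. For
$\zeta\in\mathbb{R}^2$ we have
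$\zeta'\Gamma_\varphi\zeta=\|\zeta\|^2\{2+\cos(\varphi-2\arg\zeta)\}$. So
$\Gamma_\varphi^{1/2}\epsilon$ and $(2+\cos\varphi)^{1/2}\epsilon$ have the same
characteristic function. (This is an instance of the known non identifiability of
matrix scale mixtures; see Letac and Massam (2018).) The claim follows because $h$
is a mixture of centered Gaussian laws with variances $1+r^2\mathsf{E}^*$,
$r\in\{1,R\}$.

(ii) Given $(\varphi,x)$, the vector $y$ is independent of $\delta$. Bayes' formula
gives
$$\tilde g(\delta)-g(\delta)=\sum_rw_r^s(\delta)\,\frac{h_r(x-\delta)-h(x)}{h(x)}.$$
We have $\|w_R^s\|_*\le C$ and $\|w_0^s\|_*+\|w_1^s\|_*\le C\omega$. The Laplace
representation gives $|h_R'|\le\sqrt2h_R/R$. Hence, for $|\delta|\le1$ and
$r\in\{0,1\}$,
\begin{align*}
|h_R(x-\delta)-h_R(x)|+|h_R'(x-\delta)|&\le Ch_R(x)/R,\\
h_r(x-\delta)+|h_r'(x-\delta)|&\le Ce^{-|x|}.
\end{align*}
Moreover $|h-h_R|\le\omega(h_R+h_1)$ and $h(x)\ge h_R(x)/2\ge cR^{-1}e^{-|x|/2}$.
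Therefore
$$\|\tilde g-g\|_*\le C(R^{-1}+\omega+\omega Re^{-|x|/2})
\le C(\eta^{1/2}+\eta^{1/4}e^{-|x|/2}).$$
Both bounds follow, since the density $h$ of $x$ is at most $C\eta^{1/2}$.

(iii) Let $\bar\kappa_r$ be the mean of
$\kappa(\Gamma_\varphi+\diag(1+r^2\mathsf{E},0))$ given $\varphi>0$. The mean given
$\varphi<0$ is $-\bar\kappa_r$. Thus
$E\{\kappa(V)\mid\delta\}=\sum_r\bar\kappa_r(w_r^+-w_r^-)(\delta)/\{2g(\delta)\}$.
By linearity of $f\mapsto G_f$, this has the stated form with
$$2F=(\bar\kappa_1-\bar\kappa_R)(f_+-f_-)
+\{\bar\kappa_0-\bar\kappa_1-\eta(\bar\kappa_0-\bar\kappa_R)\}(G_{f_+}-G_{f_-}).$$
The first term has integral zero, and $\int(G_{f_+}-G_{f_-})=1/96-1/384$. Finally
$\bar\kappa_0-\bar\kappa_1$ is a positive absolute constant and
$0\le\bar\kappa_r\le1$.
\end{proof}

\noindent{\bf A sequence of rounds}\quad
Let $\theta$ be uniform on $[0,1]$. Some of the variables drawn below are declared
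\emph{public}. The \emph{state} consists of a public interval $I$ of length $\ell$
containing $\theta$, and of the density $g$ of $z=(\theta-\inf I)/\ell$ given the
public variables. Initially $I=[0,1]$ and $g=1$. The state is \emph{regular} if
$\|g'\|_2\le1/4$. Let $\bar z$ and $v$ be the mean and variance of $g$, and let
$\mu=\inf I+\ell\bar z$. In a regular state $v\ge1/16$.

A round starts from a regular state and a public target $\hat\theta$ such that
$D=(\mu-\hat\theta)/\ell$ satisfies $|D|\le\sqrt\eta$. The target may depend on
earlier public variables and on fresh independent public randomness. The round has
three steps.
\begin{enumerate}
\item Draw and publish $\chi\in\{0,1\}$, equal to $1$ with probability
$\frac12\{1-D(z-\bar z)/v\}$. If $\chi=1$, the density of $z$ becomes
$g^+=g\{1-D(z-\bar z)/v\}$, under which $\delta=(\theta-\hat\theta)/\ell$ has mean
zero. If $\chi=0$ it becomes $2g-g^+$. Since $\|g^+-g\|_*\le C\sqrt\eta$, we have
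$\|(g^+)'\|_2\le1/3$.
\item If $\chi=1$, generate an observation of $\delta$, using the translate of
$g^+$ as its density, and publish $(\varphi,x,y)$. Whatever $\chi$ is, denote by
$g^\circ$ and $\mu^\circ$ the density of $z$ and the mean of $\theta$ after this
step.
\item If $\|(g^\circ)'\|_2>1/4$, or if the number of the round is a multiple of
$\lceil1/\eta\rceil$, \emph{subdivide}: cut $I$ into $64$ equal parts, publish the
part containing $\theta$, and take it as the new $I$.
\end{enumerate}
Let $K_n$ be the number of subdivisions in the first $n$ rounds. Put
$\kappa_m=\kappa(V)$ if round $m$ has $\chi=1$, and $\kappa_m=0$ otherwise.

\begin{lem}\label{rounds}
For any such choice of targets, every round ends in a regular state. Given the
public past, $E|\mu^\circ-\mu|\le C\ell\sqrt\eta$. For all $n$,
$$EK_n\le Cn\eta,\qquad E\sum_{m\le n}\kappa_m\ge cn\omega,\qquad
\Var\Big(\sum_{m\le n}\kappa_m\Big)\le Cn.$$
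\end{lem}

\begin{proof}
Condition on the public past. By the tower property $Eg^\circ=g$. By Step 1 and
Lemma \ref{one}(ii), $\|g^\circ-g\|_*\le C\eta^{1/4}$ and
$E\|g^\circ-g\|_*^2\le C\eta$. The bound on $\mu^\circ-\mu$ follows. Put
$\Psi(g)=\|g'\|_2^2$. We obtain $\Psi(g^\circ)\le1/4$, hence $g^\circ\ge1/2$, and
$$E\Psi(g^\circ)=\Psi(g)+E\Psi(g^\circ-g)\le\Psi(g)+C\eta.$$
After a subdivision the density is $g^\circ((l+z)/64)$, for some integer $l$,
divided by a constant that is at least $1/2$. Its value of $\Psi$ is at most
$4\Psi(g^\circ)/64\le1/64$. So the new state is regular, and a subdivision never
increases $\Psi$. One triggered by $\Psi(g^\circ)>1/16$ decreases $\Psi$ by at
least $15/256$. As $\Psi$ starts at zero and is nonnegative, the expected number of
these subdivisions is at most $Cn\eta$. There are at most $n\eta$ others.

Let the subscript $m$ refer to the start of round $m$. The probability of $\chi=1$
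given $z$ is $g^+(z)/\{2g(z)\}$. By Lemma \ref{one}(iii), the mean of $\kappa_m$
given $\theta$ and all earlier draws is $\omega F_m(\theta)$, where
$$F_m(\theta)=\frac{F((\theta-\hat\theta_m)/\ell_m)}{2g_m((\theta-\inf I_m)/\ell_m)}.$$
The function $F_m$ is public and bounded. Given the public past, $F_m(\theta)$ has
the non random mean $\bar F=\frac12\int F\ge c$. This proves the bound on the
expectation.

Regularity gives $|F_m(\theta)-F_m(\theta')|\le C(|\theta-\theta'|/\ell_m)^{1/2}$
on $I_m$. For $m<m'$, the variable $F_m(\mu_{m'})$ is public at the start of round
$m'$. The covariance of $F_m(\theta)$ and $F_{m'}(\theta)$ therefore equals
$$E\big[\{F_m(\theta)-F_m(\mu_{m'})\}\{F_{m'}(\theta)-\bar F\}\big].$$
Because of the periodic subdivisions, its modulus is at most
$C8^{-\lfloor(m'-m)/\lceil1/\eta\rceil\rfloor}$. Hence
$\Var\{\omega\sum_{m\le n}F_m(\theta)\}\le Cn\omega^2/\eta\le Cn$. The variables
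$\kappa_m-\omega F_m(\theta)$ are martingale differences of variance at most one,
and the last bound follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(b)}\quad
It is enough to treat $d_1=d_2=1$. Further coordinates can be filled with
independent standard Gaussian white noise, and further lags are given zero
coefficients and zero initial values. Let $C_1\ge1$ be a constant chosen below.

Suppose first that $L\le C_1T^{1/3}$, so that
$\varepsilon_T(L)\le C_1^{3/4}T^{-1/2}$. Take $A=0$ and unit variances, and compare
the constant correlations $0$ and $\rho_0/\sqrt T$. The Kullback divergence is at
most $\rho_0^2$ for large $T$. Under the alternative
$\Delta\ge2\rho_0/(\pi\sqrt T)$, and $P(\EL)\to1$ under both laws. Pinsker's
inequality gives the result for small $\rho_0$.

Now let $C_1T^{1/3}<L\le T$. Put $\eta=\gamma L/T$ and $n=\lfloor\gamma T\rfloor$,
where $\gamma\le\eta_0$ is a small constant. Terms $o(1)$ are uniform in $L$. Since
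$E|1+\sigma N|^{1/2}=1-\sigma^2/8+o(\sigma^2)$ as $\sigma\to0$, we can fix
$\sigma\in(0,1)$ for which this expectation equals $1-c_1<1$.

\emph{The process.} The second series is steered towards $\mu$ through its
variance. Set $X_0=(0,1/2)'$ and let $N_t,N_t'$ be fresh standard Gaussian
variables. At date $t$ take $\hat\theta=X_{2,t-1}$ and $D_t=(\mu-\hat\theta)/\ell$,
where $\mu$ and $\ell$ refer to the start of the date. Play a round if and only if
$|D_t|\le\sqrt\eta$. Call the date \emph{active} if a round is played and $\chi=1$.
At an active date set
$$X_{1t}=\ell y_1,\qquad X_{2t}=X_{2,t-1}+\ell\sqrt\eta\,y_2.$$
At any other date set
\begin{equation}\label{idle}
X_{1t}=\theta-X_{2,t-1}+e^{L/2}N_t',\qquad
X_{2t}=X_{2,t-1}+\sigma\ell\max(|D_t|,\sqrt\eta)N_t.
\end{equation}
The variables $N_t$ are public. The values $X_{1t}$ in (\ref{idle}) are not public
and are never used later. The process is defined for all $t\ge1$. Let $X^0$ be the
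same process with the term $\theta-X_{2,t-1}$ deleted from (\ref{idle}).

\emph{Given $\theta$, $X$ is a model.} Let $\F_{t-1}$ be generated by all draws
before date $t$ and by those of $\chi,\varphi,\tau$ that are drawn at date $t$.
Since $\ell\delta=\theta-X_{2,t-1}$, at all dates we have
$$X_{1t}=\theta-X_{2,t-1}+u_{1t},\qquad X_{2t}=X_{2,t-1}+u_{2t},$$
and {\bf A1} holds. At active dates the correlation is that of $V$, and at other
dates it is zero.

\emph{$X^0$ is a null model.} At an active date, given the public past and $\chi$,
the vector $y$ has the law $Q$ of Lemma \ref{one}(i). Using fresh randomness, draw
the mixing matrix $M_t$ from its conditional law given $y$. Let $\F_{t-1}^0$ be
generated by the public variables and the $N_s',M_s$ of dates $s<t$, together with
$\chi$ and $M_t$ when they are drawn at date $t$. Given the public past, the earlier
$N_s'$ and $M_s$ are independent of $\theta$ and of the new draws. At an active
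date, $y$ therefore has law $\N(0,M_t)$ given $\F_{t-1}^0$. Thus $X_{1t}^0=u_{1t}^0$
and $X_{2t}^0=X_{2,t-1}^0+u_{2t}^0$ define a model satisfying {\bf A1} and $H_0$.

\emph{Enough rounds are played.} Put $U_t=(|D_t|/\sqrt\eta)^{1/2}$. At a date with
no round, $U_t>1$ and the conditional mean of $U_{t+1}$ is
$(1-c_1)U_t\le U_t-c_1$. At a date with a round, Lemma \ref{rounds} shows that
$|\mu^\circ-X_{2t}|/\ell$ has mean at most $C\sqrt\eta$ given the public past. A
subdivision moves $\mu^\circ$ by at most $\ell$ and divides $\ell$ by $64$. So at
such a date
\begin{equation}\label{drift}
U_{t+1}\le U_t^\circ+8\eta^{-1/4}1\{\text{subdivision}\},
\end{equation}
where $U_t^\circ\ge0$ has conditional mean at most $C$. Let $t_m$ be the date of
round $m$, so that $t_1=1$. By optional stopping,
$E(t_{m+1}-t_m-1)\le EU_{t_m+1}/c_1$. In particular all the $t_m$ are finite, and
$$Et_n\le Cn+C\eta^{-1/4}EK_n\le Cn.$$
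Thus $P(t_n>T)\le C\gamma$. When $t_n\le T$ we have
$T\Delta\ge\sum_{m\le n}\kappa_m$. By Lemma \ref{rounds} and Chebyshev's
inequality,
\begin{equation}\label{sep}
P\{\Delta<c\gamma^{7/4}(L/T)^{3/4}\}\le C\gamma+\frac C{n\omega^2}
\le C\gamma+C\gamma^{-5/2}C_1^{-3/2}.
\end{equation}

\emph{The range is at most $L$.} Up to date $T$ we have $\ell\ge64^{-K_T}$, and
$EK_T\le C\gamma L$. So $\ell\ge e^{-L/2}$ throughout, with probability at least
$1-C\gamma$. The drift bounds also give $EU_{t+1}\le EU_t+C\eta^{-1/4}$, whence
$E|D_t|^{1/2}\le Ct$. Consequently $\max_{t\le T}|D_t|\le T^6$, and so
$\max_{t\le T}|X_{2,t-1}|\le1+T^6$, with probability at least $1-C/T$. The standard
Gaussian and exponential variables involved are all at most $T$ in modulus with
probability $1-o(1)$, and $\eta\ge1/T$ for large $T$. On these events, in both
models, $\Lambda\le L/2+C\log T\le L$. The correlations are at most $1/2$ in
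modulus. Hence $\EL$ has probability at least $1-C\gamma-o(1)$ for both $X$ and
$X^0$.

\emph{Conclusion.} Given all the draws except the $N_t'$, the samples from $X$ and
$X^0$ differ by a Gaussian shift of standardized length at most
$e^{-L/2}\{\sum_{t\le T}(\theta-X_{2,t-1})^2\}^{1/2}$. This length tends to zero in
probability, so the two laws are at total variation distance $o(1)$. The second
supremum in $\mathcal{R}_T$ is at least its average over $\theta$. With (\ref{sep})
we obtain
$$\mathcal{R}_T\big(L,c\gamma^{7/4}(L/T)^{3/4}\big)
\ge1-C\gamma-C\gamma^{-5/2}C_1^{-3/2}-o(1).$$
Choose $\gamma$ small, then $C_1$ large, then $T_0$ large.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{main}(c)}\quad
The case $L\le C_1T^{1/3}$ used only $A=0$. In the other case keep $\eta$ and $n$
as above. After exchanging the blocks and padding if necessary, we may assume that
the blocks are $X_1$ and $(X_2,X_3)$. We construct a model started at zero, with
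$$X_{1t}=\theta X_{2,t-1}-X_{3,t-1}+u_{1t},\qquad X_{2t}=u_{2t},\qquad X_{3t}=u_{3t}.$$
Its coefficient matrix is nilpotent. Round $m$ is played at date $2m$, with target
$\mu_m$. With fresh standard Gaussian variables $N_m,N_m''$, set at date $2m-1$
$$X_{2t}=N_m,\qquad X_{3t}=\mu_mN_m+e^{-3L/4}N_m''.$$
If $\chi=1$, date $2m$ is active and we set
$$X_{1t}=N_m\ell_my_1-e^{-3L/4}N_m'',\qquad X_{2t}=\sgn(N_m)y_2.$$
Then $u_{1t}=N_m\ell_m(y_1-\delta)$, and its conditional correlation with $u_{2t}$
is that of $V$. At all other dates take $u_{1t}=e^{L/2}N_t'$. All unspecified
values of $X_2$ and $X_3$ are fresh standard Gaussian variables.

Define $X^0$ by deleting the conditional mean of $X_{1t}$ at the inactive dates,
and the term $e^{-3L/4}N_m''$ of $X_{1t}$ at the active dates. With filtrations
built as before, $X$ is a model given $\theta$, and $X^0$ is a null model with
$A=0$. Since $2n\le T$, (\ref{sep}) holds.

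With probability at least $1-C\gamma-o(1)$ we have $\ell_m\ge e^{-L/2}$ and
$|N_m|\ge T^{-2}$ for all $m\le T$, and all the standard Gaussian and exponential
variables are at most $T$ in modulus. The covariance of $(X_2,X_3)$ at odd dates
has determinant $e^{-3L/2}$ and trace at most $3$. So
$\Lambda\le3L/4+C\log T\le L$ on this event, in both models.

The first deletion costs $o(1)$ in total variation, as before. For the second,
condition on all the draws except the vectors $\epsilon$, which do not affect the
states. Each $y$ is then Gaussian with covariance $\Gamma_\varphi\ge I_2$. The
deletion shifts it by $e^{-3L/4}|N_m''|/(|N_m|\ell_m)$, and these shifts are all at
most $T^3e^{-L/4}$ with probability at least $1-C\gamma-o(1)$. The total variation
distance is thus at most $C\gamma+o(1)$, and we conclude as in (b).\hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{eff}}\quad
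The level follows from (\ref{cover}). Under the alternative, the signs
$\sgn(u_{1t}u_{2t})$ are independent with mean $\frac2\pi\arcsin(\rho_0/\sqrt T)$.
The limiting power follows from the central limit theorem and Theorem \ref{oracle}.

For the last claim take $A=0$ and $u_{it}=e^{v_{it}}\epsilon_{it}$. Here the
$v_{it}$ are independent and uniform on $[-B,B]$. Independently of them, the
$\epsilon_t$ are i.i.d. Gaussian pairs with unit variances and correlation $\rho$.
For fixed $B$ and $\rho\to0$ we have $P(\Lambda\le\log T)\to1$.

Differentiability in quadratic mean is preserved when only a function of the data
is observed, and the score is replaced by its conditional expectation (Le Cam and
Yang (1988)). At $\rho=0$ the score is therefore
$E(\epsilon_{1t}\mid u_{1t})E(\epsilon_{2t}\mid u_{2t})$. The information $J_B$
satisfies $J_B^{1/2}=E\{E(|\epsilon_{1t}|\mid u_{1t})^2\}$. Conditioning on $u_{1t}$
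restricts $\log|\epsilon_{1t}|$ to the interval $\log|u_{1t}|+[-B,B]$, whose ends
tend to $\mp\infty$ in probability as $B\to\infty$. By uniform integrability,
$J_B^{1/2}\to(E|N|)^2=2/\pi$. By local asymptotic normality and the
Neyman--Pearson lemma, the limiting power of level $\alpha$ tests at
$\rho_0/\sqrt T$ is at most $\Phi(\rho_0J_B^{1/2}-z_\alpha)$ (van der Vaart (1998,
Chapter 15)). Let $B\to\infty$.\hfill$\square$

\section*{References}
\begin{description}
\item[]{\sc Campbell, B., and Dufour, J.-M.} (1997) Exact nonparametric tests of
orthogonality and random walk in the presence of a drift parameter.
\textit{International Economic Review} 38, 151--173.
\item[]{\sc Chacon, R.V., and Walsh, J.B.} (1976) One-dimensional potential
embedding. \textit{S\'eminaire de Probabilit\'es} X, 19--23.
\item[]{\sc Compton, S., and Schramm, T.} (2026) Algorithms for adaptive and
heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
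\item[]{\sc Compton, S., and Valiant, G.} (2024) Near-optimal mean estimation with
unknown, heteroskedastic variances. \textit{Proceedings of STOC}. arXiv:2312.02417.
\item[]{\sc Coudin, E., and Dufour, J.-M.} (2009) Finite-sample distribution-free
inference in linear median regressions under heteroscedasticity and non-linear
dependence of unknown form. \textit{Econometrics Journal} 12, S19--S49.
\item[]{\sc de la Pe\~na, V.H.} (1999) A general class of exponential inequalities
for martingales and ratios. \textit{Annals of Probability} 27, 537--564.
\item[]{\sc Dufour, J.-M.} (1990) Exact tests and confidence sets in linear
regressions with autocorrelated errors. \textit{Econometrica} 58, 475--494.
\item[]{\sc Giai Gianetto, Q., and Ra\"{\i}ssi, H.} (2015) Testing instantaneous
causality in presence of nonconstant unconditional covariance. \textit{Journal of
Business and Economic Statistics} 33, 46--53. References are to arXiv:1207.3246.
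\item[]{\sc Granger, C.W.J.} (1969) Investigating causal relations by econometric
models and cross-spectral methods. \textit{Econometrica} 37, 424--438.
\item[]{\sc Lai, T.L., and Wei, C.Z.} (1982) Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. \textit{Annals of Statistics} 10, 154--166.
\item[]{\sc Le Cam, L., and Yang, G.L.} (1988) On the preservation of local
asymptotic normality under information loss. \textit{Annals of Statistics} 16,
483--520.
\item[]{\sc Letac, G., and Massam, H.} (2018) Gaussian approximation of Gaussian
scale mixture. arXiv:1810.02036.
\item[]{\sc Liang, Y., and Yuan, H.} (2020) Learning entangled single-sample
Gaussians in the subset-of-signals model. \textit{Proceedings of COLT}.
\item[]{\sc L\"utkepohl, H.} (2005) \textit{New Introduction to Multiple Time
Series Analysis}. Springer, Berlin.
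\item[]{\sc Phillips, P.C.B., and Magdalinos, T.} (2013) Inconsistent VAR
regression with common explosive roots. \textit{Econometric Theory} 29, 808--837.
\item[]{\sc Primiceri, G.E.} (2005) Time varying structural vector autoregressions
and monetary policy. \textit{Review of Economic Studies} 72, 821--852.
\item[]{\sc Ra\"{\i}ssi, H.} (2011) Testing instantaneous linear Granger causality
in presence of nonlinear dynamics. \textit{Comptes Rendus Math\'ematique} 349.
\item[]{\sc Schalkwijk, J.P.M., and Kailath, T.} (1966) A coding scheme for
additive noise channels with feedback, I. \textit{IEEE Transactions on Information
Theory} 12, 172--182.
\item[]{\sc van der Vaart, A.W.} (1998) \textit{Asymptotic Statistics}. Cambridge
University Press.
\item[]{\sc Wu, J., Wu, R., and Xiao, Z.} (2025) A nonparametric test for
instantaneous causality with time-varying variances. \textit{Econometric Theory},
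doi:10.1017/S0266466624000409.
\end{description}

\end{document}
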